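# Reparameterizing Discrete Random Variables Exactly: Three Samples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The reparameterization trick writes an expectation as the mean of a smooth random function of the parameters. For discrete variables it is usually replaced by a biased relaxation. We show that an exact version exists if the single sample is replaced by a weighted set of at most $k$ distinct samples, and we determine how large $k$ must be. The $r$-th derivative, maximized over a $d$-dimensional disc of parameters, can have a bounded $q$-th moment if and only if $k>d+rq$. In particular, an unbiased pathwise gradient of bounded variance takes exactly three samples. Our estimator treats the objective as a black box, applies to autoregressive models, and uses at most $5/4$ rollouts on average. The lower bound is topological and holds for every exponential family of dimension at least $k$. For sequences of length $T$ the gradient variance is $O(T^2)$, which we prove optimal among left-to-right reparameterizations with a bounded expected number of rollouts.

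## 1 Introduction

Two's company, three's a gradient! Let $p_\theta$ be a distribution on a finite domain $D$, and consider

$$F(\theta)=\sum_{x\in D}p_\theta(x)f(x).$$

For continuous variables, the reparameterization trick (Kingma & Welling, 2014) provides a random function $\hat F$ that is unbiased for $F$ at every $\theta$ and is smooth when the noise is held fixed. One can differentiate it, compare its values at nearby parameters, or pass it to a deterministic optimizer. A single discrete sample cannot do this, because it is piecewise constant in $\theta$.

Kool et al. (2020) estimate $F$ by a weighted average over $k$ distinct samples,

$$\hat F(\theta)=\sum_{x\in D}w_\theta(x)f(x),\tag{1}$$

where $w_\theta$ is a random probability vector with $k$ nonzero entries and mean $p_\theta$. Their *unordered set estimator* does not jump when two samples exchange ranks, since it averages over their order. It does jump when a sample enters or leaves the set, so they obtain gradients through REINFORCE.

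We ask whether all the jumps in (1) can be removed without adding bias. They can, except on a parameter set of codimension $k$, and some singularity of this kind is unavoidable. This gives a sharp threshold on $k$ for every order of derivative and every moment (Corollary 1).

**Related work.** Gumbel-Softmax (Jang et al., 2017; Maddison et al., 2017) and later relaxations (Gourevitch et al., 2026) are smooth but biased, and they evaluate $f$ outside $D$. He & Wu (2026) give pathwise estimators that are exact for polynomials of bounded degree. Sparse marginalization (Correia et al., 2020) is exact after the model is replaced by a sparse one. Differentiable resampling (Corenflos et al., 2021; Andersson & Zhao, 2025) comes with asymptotic consistency guarantees.

REINFORCE (Williams, 1992), REBAR (Tucker et al., 2017) and DiCE (Foerster et al., 2018) give unbiased derivative estimates at a given $\theta$, but these are not the derivatives of one sampled objective as $\theta$ varies. Closest in spirit is smoothed perturbation analysis (Gong & Ho, 1987; see also Arya et al., 2022), which removes jumps by conditioning. We are not aware of an earlier exact reparameterization of general discrete models with a fixed number of samples, or of a lower bound on that number.

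We borrow Rao-Blackwellization over orderings from Murthy (1957) and Kool et al. (2020), and the Gumbel process from Maddison et al. (2014). Our main lower bound uses the averaging argument behind the degree theory of Sobolev maps (Schoen & Uhlenbeck, 1983; Brezis & Nirenberg, 1995). Topological bounds on list sizes also occur in replicable learning (Dixon et al., 2023; Chase et al., 2023).

## 2 Preliminaries

**Sequence models.** The domain $D$ is the set of leaves of a finite rooted tree of depth at most $T$. A node is a prefix $v$, and its child $va$ has conditional probability $p_\theta(a|v)>0$, smooth in $\theta\in\mathbb R^n$. A *flat* distribution has $T=1$. When considering derivatives of order $r$, we assume

$$\|\nabla^j\log p_\theta(a|v)\|\le L^j\qquad\text{for } 1\le j\le r\text{ and all }\theta,v,a,\tag{2}$$

where $\|\cdot\|$ is the Euclidean norm of an array. This holds for a softmax whose logits have bounded derivatives. We fix a number $h$ such that, for all $\theta$ and $v$,

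$$h\ge 1+\mathbb E\Big[\sum_{t>|v|}\big(1-p_\theta(x_t|x_{<t})\big)\ \Big|\ x\text{ has prefix }v\Big].\tag{3}$$

One can take $h=1+T$, or one plus the largest conditional entropy of a continuation.

**Reparameterizations.**

**Definition 1.** A *$k$-sample reparameterization* is a jointly measurable function $w_\theta(x)=w_\theta(x;\xi)$, where the law of the noise $\xi$ does not depend on $\theta$. For every $\theta$, the vector $w_\theta$ is almost surely a probability vector with at most $k$ nonzero entries, and $\mathbb E w_\theta=p_\theta$.

Then (1) is unbiased and needs at most $k$ evaluations of $f$. Adding a constant to $f$ does not change its derivatives, so it has a built-in baseline. We write $|\nabla^r w|=\sum_x\|\nabla^r w(x)\|$, which bounds $\|\nabla^r\hat F\|$ whenever $|f|\le1$.

**Definition 2.** Let $r\ge1$ and $d\ge0$ be integers and let $q\ge1$. A reparameterization is *$(r,q,d)$-regular with bound $B<\infty$* if there is a jointly measurable $M_\theta(\xi)\in[0,\infty]$ with two properties.

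1. Along any given line, almost surely, the derivative of $w$ of order $r-1$ is locally absolutely continuous, and the derivative of order $r$ has $\ell_1$ norm at most $M_\theta$ almost everywhere.
2. For every $d$-dimensional unit disc $K\subset\mathbb R^n$, we have $\mathbb E\operatorname{ess\,sup}_{\theta\in K}M_\theta^q\le B$.

A disc of dimension zero is a point. So $(1,2,0)$-regularity means that there is a pathwise gradient with bounded second moment.

**Gumbel keys.** For each edge $(v,a)$, draw an independent unit-rate Poisson process $\Gamma_{va,1}<\Gamma_{va,2}<\cdots$. These processes are our noise. The numbers

$$G_{va,l}(\theta)=\log p_\theta(a|v)-\log\Gamma_{va,l}$$

are the *keys* at $v$ with *label* $a$. The key with $l=1$ is the usual Gumbel-perturbed log-probability.

Fix $\theta$. By superposition, the numbers $e^{-G}$ at a node form a unit-rate Poisson process. The labels of the sorted keys are independent draws from $p_\theta(\cdot|v)$, and are independent of the key values. Following the top key at every node therefore gives a leaf $b\sim p_\theta$.

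The *lag* of a key is its distance below the top key at its node. The lag of an edge is the smallest lag of its keys. We write $D_\theta(\delta)$ for the set of leaves all of whose edges have lag at most $\delta$, and often omit $\theta$.

## 3 Methodology

We first smooth the sample $b$ at a fixed scale, which uses a random number of samples. We then mix scales to meet a fixed budget, and show that the result is optimal.

### 3.1 Averaging over near ties

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a key $G$ at $v$, let

$$g^\epsilon(G)=\prod_{G'\text{ at }v}\chi\Big(\frac{G'-G}{\epsilon}\Big).$$

This is nondecreasing in $\epsilon$. It equals $1$ if the lag of $G$ is at most $\epsilon$, and $0$ if the lag is at least $2\epsilon$. With $G$ ranging over the keys at $v$, define

$$W^\epsilon(a|v)=\frac{\sum_{G\text{ labelled }a}g^\epsilon(G)}{\sum_G g^\epsilon(G)},\qquad I^\epsilon(a|v)=1-\prod_{G\text{ labelled }a}\big(1-g^\epsilon(G)\big),$$

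$$W^\epsilon(x)=\prod_tW^\epsilon(x_t|x_{<t}),\qquad Z^\epsilon=\sum_{x\in D}\prod_tI^\epsilon(x_t|x_{<t}).$$

The denominator is at least $1$, and locally in $\theta$ only finitely many keys matter. So all these quantities are smooth in $\theta$. The probability vector $W^\epsilon$ is supported on $D(2\epsilon)$, and $Z^\epsilon$ is a smooth count of samples:

$$|D(\epsilon)|\le Z^\epsilon\le|D(2\epsilon)|.\tag{4}$$

### 3.2 The smooth set estimator

Let $\epsilon_i=2^{-i}/(160h)$. Put $\eta_{-1}=0$ and $\eta_i=\chi(Z^{2\epsilon_i}-k+1)$ for $i\ge0$. The sequence $\eta_i$ is nondecreasing. It has $\eta_i=1$ if $Z^{2\epsilon_i}\le k$, and $\eta_i=0$ if $Z^{2\epsilon_i}\ge k+1$. The *smooth set estimator* is (1) with weights

$$w=\sum_{i\ge0}V_i,\qquad V_i=(\eta_i-\eta_{i-1})\,W^{\epsilon_i}.\tag{5}$$

Choosing the scale from the sample could introduce bias. It does not here, because the choice ignores the order of the keys that are being averaged.

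**Theorem 1.** *The weights (5) are a $k$-sample reparameterization.*

*Proof.* Fix $\theta$. Almost surely $D(\delta)=\{b\}$ for small $\delta$. So $\eta_i=1$ eventually, and $w$ is a probability vector. If $i$ is the first index with $\eta_i>0$, then $w$ is supported on $D(2\epsilon_i)$. By (4), this set has size at most $Z^{2\epsilon_i}<k+1$.

Now fix any $i$, and call a key *leading* if its lag is below $2\epsilon_i$. Let $\mathcal G$ record the sorted key values, the labels of all non-leading keys, and, at each node, the unordered multiset of labels of the leading keys.

Leading keys have $g^\epsilon=1$ for $\epsilon\ge2\epsilon_i$. For such $\epsilon$, the number $I^\epsilon(a|v)$ equals $1$ if $a$ is in the multiset at $v$. Otherwise it involves no labels of leading keys. Hence $\eta_i-\eta_{i-1}$ is $\mathcal G$-measurable.

Given $\mathcal G$, the labels of the leading keys are uniformly permuted, independently at different nodes. The numbers $g^{\epsilon_i}(G)$ depend only on key values and vanish on non-leading keys. So the conditional mean of $W^{\epsilon_i}(a|v)$ is the fraction of leading keys labelled $a$. This is also the conditional probability that the top key is labelled $a$. Multiplying along a path gives $\mathbb E[W^{\epsilon_i}(x)|\mathcal G]=P(b=x|\mathcal G)$, and therefore

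$$\mathbb E V_i(x)=\mathbb E\big[(\eta_i-\eta_{i-1})\mathbf 1\{b=x\}\big].$$

Summing over $i$ gives $\mathbb Ew(x)=p_\theta(x)$. ∎

**Theorem 2.** *Under (2), the weights (5) have the following properties.*

1. *For any given disc of dimension less than $k$, almost surely $w$ is infinitely differentiable on a neighbourhood of the disc.*
2. *If $k>d+rq$, then $w$ is $(r,q,d)$-regular with bound*
$$B=C\,(1+Lh)^d\,(Lh)^{rq},$$
*where $C$ depends only on $k,r,q,d$ and $\chi$.*
3. *If $k>r$, then $\mathbb E\nabla^r w_\theta=\nabla^r p_\theta$ for every $\theta$.*
4. *Computing $w_\theta$ requires the model only along the paths to $D(4\epsilon_0)$, and $\mathbb E|D(4\epsilon_0)|\le5/4$.*

*Proof.* See Appendix A. ∎

The bound does not depend on the number of categories or on the smallest probability. If $k>n$, the sampled objective is almost surely smooth on the whole parameter space.

**Common random numbers.** Let $|f|\le1$. Integrating along a segment and applying Jensen's inequality gives

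$$\mathbb E\big(\hat F(\theta)-\hat F(\theta')\big)^2\le C(Lh)^2\|\theta-\theta'\|^2\qquad(k=3),$$

$$\mathbb E\big\|\nabla\hat F(\theta)-\nabla\hat F(\theta')\big\|^2\le C(Lh)^4\|\theta-\theta'\|^2\qquad(k=5).$$

For a single sample and an indicator $f$, the first left-hand side is at least $|F(\theta)-F(\theta')|$ under any coupling. That is generally of first order in the distance. The second inequality is the mean-squared smoothness assumed by variance-reduced optimizers such as SPIDER (Fang et al., 2018).

### 3.3 Fewer samples are impossible

An *exponential family of dimension $n$* has $p_\theta(x)\propto p_0(x)e^{\langle\theta,\phi(x)\rangle}$, where $p_0>0$ and $\phi(D)$ affinely spans $\mathbb R^n$. Examples are a softmax over $n+1$ categories, $n$ independent Bernoulli variables, and Ising models. Viewed as a flat distribution, each such family satisfies (2) for some $L$.

**Theorem 3.** *Let $d<k\le d+rq$. No exponential family of dimension at least $k$ has an $(r,q,d)$-regular $k$-sample reparameterization.*

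*Proof.* See Appendix B. ∎

For intuition, take three categories and $k=2$, so that $w_\theta$ lies on the boundary of a triangle. As the logits travel around a large circle, unbiasedness makes $w_\theta$ travel once around this boundary. There must then be a vortex inside the circle. At distance $s$ from a vortex the gradient has size about $1/s$, which is not square integrable in the plane.

Theorems 2 and 3 together give our main result.

**Corollary 1.** *For every exponential family of dimension at least $\lfloor d+rq\rfloor$, the least number of samples in an $(r,q,d)$-regular reparameterization is exactly*

$$k=\lfloor d+rq\rfloor+1.$$

*This number suffices for every sequence model satisfying (2).*

| Requirement, uniformly in $\theta$ | Least $k$ |
|---|---|
| Gradient with bounded mean norm | $2$ |
| Gradient with bounded variance | $3$ |
| Hessian with bounded variance | $5$ |
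| $r$-th derivative with bounded variance | $2r+1$ |
| Bounded mean of the largest Hessian norm on a $d$-dimensional disc | $d+3$ |

### 3.4 The price of long sequences

Consider binary sequences of length $T$ with one free logit per internal node. For $r=1$ we can take $L=1$ and $h=1+T$, so three samples give $\mathbb E|\nabla w|^2=O(T^2)$. REINFORCE has second moment $O(T)$ in this model when $|f|\le1$. We show that the extra factor is unavoidable at our computational cost.

A *left-to-right sampler* starts at the root, and at each depth keeps some children of the nodes it kept at the previous depth. The nodes kept at depth $t$ are determined by the noise and the logits of nodes of depth less than $t$. Its output $w_\theta$ is a probability vector on the kept leaves. A *fork* is a node both of whose children are kept, and the *number of rollouts* is one plus the number of forks. By Theorem 2, our estimator is such a sampler, with at most $5/4$ rollouts on average.

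**Theorem 4.** *Suppose that a left-to-right sampler has $\mathbb Ew_\theta=p_\theta$ and at most $m$ rollouts in expectation, for every $\theta$. Suppose that $w$ is jointly measurable and is almost surely locally absolutely continuous along any given line. If $T\ge1024m^2$, then for some $\theta$*

$$\mathbb E|\nabla w_\theta|^2\ge c\,T^2/m^3,$$

*where $c>0$ is an absolute constant.*

*Proof.* See Appendix C. ∎

With at most $k$ samples, $\sum_x\|\nabla w(x)\|^2\ge|\nabla w|^2/k$. Averaging over random signs then shows that some $f:D\to\{\pm1\}$ has $\mathbb E\|\nabla\hat F\|^2\ge cT^2/(km^3)$.

**Scope & limitations.** The threshold concerns probability vectors and a hard sample budget. The vector $W^{\epsilon_0}$ alone is unbiased and smooth everywhere, but its support has no fixed bound other than $|D|$. If the weights need not sum to one, a flat distribution needs only the sample $b$, weighted by the gap between the two top keys. Our constants are not optimized, and we report no experiments. We do not claim lower variance than score-function estimators at a single $\theta$. Theorem 4 shows that this can fail by a factor of order $T$.

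### 3.5 Relation to other estimators

**Relation to the unordered set estimator.** For a flat distribution, let $b_1,b_2,\dots$ be the categories in decreasing order of their largest keys, and let $S^j=\{b_1,\dots,b_j\}$. The estimator of Kool et al. (2020) is $e^{\rm US}(S^j)=\mathbb E[f(b_1)|S^j]$. When only first derivatives are needed, two extra samples turn it into a reparameterization while preserving its accuracy at low entropy.

Let $-\log\tau_j$ be the largest key of $b_j$, and let $\tau_0=0$. Define

$$P_j=\sum_{x\notin S^j}p_\theta(x),\qquad Y_j=P_j(\tau_{j+1}-\tau_j),\qquad \tilde F=\frac{\sum_{j=k}^{k+2}Y_j\,e^{\rm US}(S^j)}{\sum_{j=k}^{k+2}Y_j}.$$

**Theorem 5.** *If $|D|\ge k+3$, the weights of $\tilde F$ are a $(1,2,0)$-regular $(k+2)$-sample reparameterization. For $|f|\le1$, its gradient is unbiased and, with an absolute constant $C$,*

$$\operatorname{Var}\tilde F\le\operatorname{Var}e^{\rm US}(S^k),\qquad\mathbb E\|\nabla\tilde F-\nabla F\|^2\le Ck^2L^2\,\mathbb EP_k^2.$$

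*Proof.* See Appendix D. ∎

**Relation to Gumbel-Softmax.** The scale $\epsilon$ acts as a temperature, but it causes no bias. Using all Poisson keys makes the labels exchangeable, and averaging values of $f$ avoids evaluating it outside $D$.

**Relation to importance sampling.** Reweighting samples from a fixed reference distribution also gives a smooth unbiased objective. Its weights do not sum to one, and away from the reference its variance can grow exponentially in $T$. Under Definition 1, Jensen's inequality gives $\operatorname{Var}\hat F(\theta)\le\operatorname{Var}_{p_\theta}f$ at every $\theta$.

## 4 Discussion

Discrete random variables admit an exact reparameterization trick once a sample is allowed to be a small weighted set. The size of the set determines how smooth the objective can be, through the inequality $k>d+rq$, and one estimator attains this threshold for all orders and moments at once. For first derivatives its dependence on sequence length is also optimal at its cost. The best constants, and the practical value of these objectives for line searches and second-order methods, are not settled here.

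## A Regularity of the smooth set estimator

### A.1 The number of near ties

Fix $\theta$ and $\delta>0$. At a node $v$, let $J_v$ count the keys other than the top key that have lag at most $\delta$. Put $N_v=J_v$ if one of them has a different label from the top key, and $N_v=0$ otherwise. Let $N_\theta(\delta)$ be the sum of $N_v$ over the internal nodes on the paths to $D(\delta)$. A node has at most $1+N_v$ edges of lag at most $\delta$, so

$$|D(\delta)|\le1+N(\delta).\tag{6}$$

**Lemma 1.** *For every $j\ge1$, we have $P(N(\delta)\ge j)\le(8h\delta)^j$.*

*Proof.* Let $z=1/(4h\delta)$. We may assume $z\ge1$, since otherwise the bound is trivial.

The variable $J_v$ counts the points of a unit-rate Poisson process in $(\Gamma_1,e^\delta\Gamma_1]$. It is geometric, with $P(J_v\ge l)=(1-e^{-\delta})^l\le\delta^l$, and is independent of the labels. Condition on the top label $a$, and put $y=1-p(a|v)$. Then $P(N_v=l\,|\,a)\le l\,y\,\delta^l$ for $l\ge1$. Since $\delta z\le1/4$,

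$$\mathbb E[z^{N_v}|a]\le1+y\sum_{l\ge1}l(\delta z)^l\le1+\frac{y}{2h}.$$

Start at any node, follow top keys to a leaf, and let $X$ be the sum of $N_v$ along this path. The path is a sample from the model, and different nodes have independent noise. So $\mathbb Ez^X\le\mathbb E\prod_t(1+c_t)$, where $c_t=(1-p(x_t|x_{<t}))/(2h)$.

Let $A$ be the largest value of this last expectation over all starting nodes. We have

$$\prod_t(1+c_t)=1+\sum_tc_t\prod_{t'>t}(1+c_{t'}).$$

Conditioning the $t$-th term on $x_{\le t}$ and using (3) gives $A\le1+A/2$. Hence $\mathbb Ez^X\le2$.

Now explore the tree of $D(\delta)$ one path at a time. The first path starts at the root. Every side edge of lag at most $\delta$ supplies the starting node of a further path, whose noise has not yet been examined. Let $X_i$ be the sum of $N_v$ on the $i$-th path, and let $X_i=0$ if no path is left. The $i$-th path supplies at most $X_i$ starting nodes, and $\mathbb E[z^{X_i}|\text{past}]\le2$.

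If $X_1+\dots+X_j<j$, then the exploration has finished within $j$ paths, and $N(\delta)<j$. Markov's inequality therefore gives $P(N(\delta)\ge j)\le(2/z)^j$. ∎

### A.2 One scale

**Lemma 2.** *Fix $\theta_0$ and $i\ge0$. Let $O$ be the open ball of radius $\epsilon_i/L$ around $\theta_0$, and let $N=N_{\theta_0}(10\epsilon_i)$. If $i\ge1$ and $N<k$, then $V_j=0$ on $O$ for all $j\ge i$. Moreover,*

$$P(N\ge k)\le2^{-ik},\qquad\mathbb E\sup_O|\nabla^rV_i|^q\le C\,(L/\epsilon_i)^{rq}\,2^{-ik}.$$

*Proof.* Write $\epsilon=\epsilon_i$ and $U=D_{\theta_0}(10\epsilon)$. On $O$ every key moves by less than $\epsilon$, so every lag moves by less than $2\epsilon$. Thus $D_\theta(8\epsilon)\subseteq U$. By (4) and (6), $Z^{4\epsilon}\le N+1$ on $O$. If $i\ge1$ and $N<k$, then $\eta_{i-1}=1$ on $O$, which proves the first claim.

The term $V_i$ uses only the scales $\epsilon$, $2\epsilon$ and $4\epsilon$. A key with lag above $10\epsilon$ at $\theta_0$ has $g=0$ on $O$ at all three scales. It contributes a factor different from $1$ only to lower keys, which have $g=0$ already because of the top key. We may therefore delete all such keys without changing $V_i$ on $O$.

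Consider a node on a path to $U$. If $N_v=0$, all its remaining keys have the same label, so its factors $W$ and $I$ are constant on $O$. The other such nodes number at most $N$ and have at most $2N$ remaining keys in total.

So $V_i(x)$ vanishes for $x\notin U$, and for $x\in U$ it is a function of at most $2N$ variables $G/\epsilon$. This function is an expression of bounded depth. Each step is an application of $\chi$, a linear combination of at most $2N+2$ terms with bounded coefficients, a product of at most $2N+2$ factors in $[0,1]$, or a quotient with denominator at least $1$. Its partial derivatives of order at most $r$ are therefore bounded by $C(1+N)^C$.

By (2) and $\epsilon\le1$, we have $\|\nabla^j(G/\epsilon)\|\le(L/\epsilon)^j$ for $1\le j\le r$. The chain rule and $|U|\le N+1$ give

$$\sup_O|\nabla^rV_i|\le C(1+N)^C(L/\epsilon)^r\,\mathbf 1\{i=0\text{ or }N\ge k\}.$$

Lemma 1 gives $P(N\ge j)\le2^{-(i+1)j}$, and both bounds follow. ∎

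### A.3 Proof of Theorem 2

A unit disc $K$ of dimension $d$ is covered by at most $(1+2L/\epsilon_i)^d\le C(1+Lh)^d2^{id}$ open balls of radius $\epsilon_i/L$.

*Part 1.* By Lemma 2, the probability that some ball of this cover has $N\ge k$ is at most $C(1+Lh)^d2^{-i(k-d)}$. For $d<k$ this tends to zero. So almost surely there is an $i\ge1$ for which no ball has $N\ge k$. On the union of these balls, (5) is a finite sum of smooth functions.

*Part 2.* Take $M=\sum_i|\nabla^rV_i|$. Since $k\ge2$, Part 1 applies to line segments and gives the first condition of Definition 2. By Lemma 2,

$$\mathbb E\sup_K|\nabla^rV_i|^q\le C(1+Lh)^d(Lh)^{rq}\,2^{-i(k-d-rq)}.$$

Minkowski's inequality and a geometric series give the second condition.

*Part 3.* Apply Lemma 2 with $q=1$ to each order $1\le j\le r$. By dominated convergence, $\mathbb EV_i$ is $r$ times continuously differentiable, with derivatives $\mathbb E\nabla^jV_i$. Since $j<k$, the series $\sum_i\mathbb E|\nabla^jV_i|$ converges uniformly in $\theta$. We may therefore differentiate $p_\theta=\sum_i\mathbb EV_i$ term by term, and then exchange the sum and the expectation.

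*Part 4.* The largest scale in (5) is $2\epsilon_0$, so only paths to $D(4\epsilon_0)$ contribute. They are found from the root by following the edges of lag at most $4\epsilon_0$. By (6) and Lemma 1, their expected number is at most $\sum_{j\ge0}5^{-j}=5/4$. ∎

## B Proof of Theorem 3

Suppose that such a reparameterization exists. Restricting $\theta$ to a subspace and projecting $\phi$ onto it, we may assume $n=k$. Constants $C$ may depend on the family and on $k,r,q,d,B$, but not on the numbers $R$ and $t$ below. Define

$$\mu(\theta)=\sum_xw_\theta(x)\phi(x)\in\mathbb R^k.$$

The convex hulls of at most $k$ points of $\phi(D)$ have a compact union with empty interior. Choose an interior point of the convex hull of $\phi(D)$ outside this union. Translate $\phi$ so that this point is the origin, which does not change $p_\theta$. Then there is an $\alpha>0$ such that

$$\max_x\langle\theta,\phi(x)\rangle\ge2\alpha\|\theta\|,\qquad\alpha\le\|\mu(\theta)\|\le C.\tag{7}$$

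By Fubini's theorem, the second statement holds almost surely for almost every $\theta$.

Let $O(z,t)$ be the ball of radius $t$ around $z$. Let $\mu_t(z)$ be the average of $\mu$ over this ball, which is continuous in $z$. Let $\omega(z,t)$ be the average of $\|\mu(y)-\mu(y')\|$ over pairs in the ball. With $\beta=\alpha/2^{k+2}$,

$$\omega(z,t)\le\beta\quad\Longrightarrow\quad\|\mu_t(z)\|\ge\alpha/2\ \text{ and }\ \|\mu_{t/2}(z)-\mu_t(z)\|\le\alpha/4.\tag{8}$$

Let $Q=[-R,R]^k$ with $R$ large. We show that, with positive probability, some $\mu_t$ has no zero in $Q$ although it winds around the origin on $\partial Q$.

**Step 1: oscillation and derivatives.** Let $g:[0,\ell]\to\mathbb R^k$ be bounded by $C$, with $g^{(r-1)}$ absolutely continuous. Put $J=\ell^{r-1}\int_0^\ell\|g^{(r)}\|$. The Taylor polynomial of $g$ of degree $r-1$ is within $J$ of $g$. By equivalence of norms on polynomials, its derivative is at most $C(1+J)/\ell$. Hence

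$$\|g(s)-g(0)\|\le C(s/\ell+J)\qquad(0\le s\le\ell).$$

Apply this to $\mu$ on the segment of length $\ell=At$ from $y$ in the direction of $y'$, where $A\ge2$. By Definition 2 and Fubini's theorem, almost surely this is valid for almost every pair, with $\|g^{(r)}\|\le CM$. Average over the pairs in $O(z,t)$, integrating first over $y$ with $y'-y$ fixed. This gives

$$\omega(z,t)\le\frac CA+C(At)^rt^{-k}\int_{O(z,2At)}M.$$

Fix $A$ so that the first term is at most $\beta/2$, and absorb $A$ into the constants.

Split the coordinates as $\mathbb R^d\times\mathbb R^{k-d}$. Suppose that $O(z,2At)\subseteq K\times U$, where $K$ is a unit disc in $\mathbb R^d$ and $U$ is a ball of radius $3At$. Write $M_K(u)=\operatorname{ess\,sup}_{y\in K}M_{(y,u)}$, so that $\mathbb EM_K(u)^q\le B$. Every $d$-dimensional section of $O(z,2At)$ has volume at most $Ct^d$. By Jensen's inequality,

$$\omega(z,t)\le\frac\beta2+Ct^r\Big(\frac1{|U|}\int_UM_K^q\Big)^{1/q}.\tag{9}$$

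**Step 2: no zeros at small scales.** For small $t$, a fixed finite family of discs $K$ serves all $z\in Q$. Each $M_K^q$ is almost surely locally integrable. The last term of (9) is

$$Ct^{\,r-(k-d)/q}\Big(\int_UM_K^q\Big)^{1/q}.$$

The exponent of $t$ is nonnegative because $k\le d+rq$. Since $k-d\ge1$, the integral tends to zero uniformly over the relevant balls $U$. By (8), almost surely $\mu_t$ has no zero in $Q$ for all sufficiently small $t$.

**Step 3: all small scales agree on the boundary.** Fix a face of $Q$. As $d\le k-1$, we can choose the $d$ coordinates of $K$ parallel to this face. For small $t$, all points $z$ of the face are then served by at most $CR^{k-1}t^{-(k-1-d)}$ sets $K\times U$.

For each of these sets, Markov's inequality shows that the last term of (9) exceeds $\beta/2$ with probability at most $Ct^{rq}$. Therefore

$$P\big(\omega(z,t)>\beta\text{ for some }z\in\partial Q\big)\le CR^{k-1}t^{\,rq+d+1-k}\le CR^{k-1}t.$$

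Sum this over $t_j=2^{-j}R^{-k}$, $j\ge0$. With probability at least $1-C/R$, the conclusion of (8) holds on $\partial Q$ for every $t_j$. Straight-line homotopies then show that all the maps $\mu_{t_j}:\partial Q\to\mathbb R^k\setminus\{0\}$ are homotopic.

**Step 4: the largest scale points outwards.** Let $\Delta(\theta)$ be the total weight $w_\theta$ of the points $x$ with $\langle\theta,\phi(x)\rangle<\alpha\|\theta\|$. Unbiasedness and (7) give $\mathbb E\Delta(\theta)\le Ce^{-\alpha\|\theta\|}$.

With probability tending to one as $R\to\infty$, the integral of $\Delta$ over the unit neighbourhood of $\partial Q$ is therefore at most $e^{-\alpha R/2}$. For $z\in\partial Q$ and almost every $\theta\in O(z,1)$,

$$\big\langle z/\|z\|,\mu(\theta)\big\rangle\ge\alpha-C\Delta(\theta)-C/R.$$

Averaging over $O(z,t_0)$ gives

$$\big\langle z/\|z\|,\mu_{t_0}(z)\big\rangle\ge\alpha-CR^{k^2}e^{-\alpha R/2}-C/R,$$

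which is positive for large $R$. So $\mu_{t_0}$ is homotopic to the inclusion $\partial Q\to\mathbb R^k\setminus\{0\}$.

For large $R$, the events in Steps 2, 3 and 4 hold together with positive probability. By Step 2, some $\mu_{t_j}$ extends over $Q$ without a zero, so it is null-homotopic on $\partial Q$. By Steps 3 and 4, the inclusion is then null-homotopic as well. This contradicts Brouwer's no-retraction theorem. ∎

## C Proof of Theorem 4

At most nodes the sampler must commit to one child, so it must switch between children over a short range of the logit. We bound the cost of these switches by a Cauchy–Schwarz argument in the style of Modica & Mortola (1977).

Draw the probabilities $z_v=p_\theta(1|v)$ independently and uniformly from $[1/4,3/4]$. All expectations now include this draw. We may assume $\mathbb E|\nabla w|^2<\infty$, since otherwise the claim is immediate.

Let $\mathcal F_t$ be generated by the noise and the $z_v$ with $|v|<t$. Let $w(v)$ be the total weight below $v$, and define

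$$a_v=\mathbb E[w(v)|\mathcal F_{|v|}],\qquad s_v=a_{v0}+a_{v1},\qquad\Delta_v=a_{v1}-a_{v0},\qquad e_v=\big||\Delta_v|-a_v\big|.$$

All four vanish unless $v$ is kept, and $a_v$ does not depend on $z_v$. Sums below run over internal nodes, of which at most $mT$ are kept in expectation.

**The weight usually passes to one child.** Let $\Psi_t=\mathbb E\sum_{|u|=t}a_u^2$, so that $\Psi_0=1$ and $\Psi_T\le1$. Since $a_v=\mathbb E[s_v|\mathcal F_{|v|}]$,

$$\sum_v\mathbb E(s_v-a_v)^2=\Psi_T-\Psi_0+2\sum_v\mathbb E\,a_{v0}a_{v1}\le m.$$

Here we used that $a_{v0}a_{v1}$ is at most $1/4$ and vanishes unless $v$ is a fork. Also $e_v\le|s_v-a_v|+\mathbf 1\{v\text{ is a fork}\}$. Hence

$$\sum_v\mathbb Ee_v^2\le4m,\qquad\sum_v\mathbb Ee_v\le2m\sqrt T,\tag{10}$$

where the second bound follows from the first by Cauchy–Schwarz.

**The chosen child depends on the logit.** Let $\psi_v=\operatorname{sign}(z_v-1/2)$. Unbiasedness gives

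$$\sum_v\mathbb E[\Delta_v\psi_v]=\sum_v\mathbb E\big[p_\theta(v)\,|2z_v-1|\big]=T/4.$$

Put $\gamma=1/(16m)$. If $a_v\ge\gamma$, let $\tilde\Delta_v$ be $2\Delta_v$ clipped to $[-a_v,a_v]$. Otherwise let $\tilde\Delta_v=0$. In each case

$$|\tilde\Delta_v-\Delta_v|\le e_v+a_v\mathbf 1\{a_v<\gamma\}.$$

By (10) and $\sqrt T\ge32m$,

$$\sum_v\mathbb E[\tilde\Delta_v\psi_v]\ge T/4-2m\sqrt T-\gamma mT\ge T/8.$$

**Switching is expensive.** Since $\psi_v$ has mean zero, $\mathbb E[\tilde\Delta_v\psi_v]$ is at most the expected total variation of $\tilde\Delta_v$ in $z_v$. This equals $\frac12\mathbb E|\partial_{z_v}\tilde\Delta_v|$. The derivative vanishes unless $a_v\ge\gamma$ and $|\Delta_v|\le a_v/2$, and in that case $e_v\ge\gamma/2$. By Cauchy–Schwarz and (10),

$$\frac T8\le\sum_v\mathbb E\big[|\partial_{z_v}\Delta_v|\,\mathbf 1\{e_v\ge\gamma/2\}\big]\le64\,m^{3/2}\Big(\sum_v\mathbb E(\partial_{z_v}\Delta_v)^2\Big)^{1/2}.$$

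Finally, $\Delta_v$ is the average of $w(v1)-w(v0)$ over the deeper probabilities, and $|d\theta_v/dz_v|\le16/3$. The inequalities of Jensen and Minkowski give

$$\sum_v\mathbb E(\partial_{z_v}\Delta_v)^2\le\mathbb E\sum_v\Big(\sum_x|\partial_{z_v}w(x)|\Big)^2\le(16/3)^2\,\mathbb E|\nabla w|^2.$$

So the claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

## D Proof of Theorem 5

Write $e_j=e^{\rm US}(S^j)$ and $\lambda_j=Y_j/(Y_k+Y_{k+1}+Y_{k+2})$.

**Mean and variance.** The $\tau_j$ are the sorted values of independent exponential variables $\tau(x)=\Gamma_{x,1}/p_\theta(x)$. By memorylessness, $Y_0,\dots,Y_{k+2}$ are independent standard exponentials and are independent of the ordering $b_1,b_2,\dots$. So $\lambda$ is independent of the $e_j$, and $\tilde F$ is unbiased.

Given $S^j$, the element $b_{j+1}$ is independent of $b_1$. Hence $e_{j+1}=\mathbb E[e_j|S^{j+1}]$, and the variances of the $e_j$ are nonincreasing. Convexity gives the variance bound.

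**Continuity.** We can write

$$Y_je_j=\sum_{|S|=j}\Big(\sum_{x\notin S}p_\theta(x)\Big)\Big(\min_{x\notin S}\tau(x)-\max_{x\in S}\tau(x)\Big)_+e^{\rm US}(S),$$

and similarly for $Y_j$. Both are locally Lipschitz in $\theta$.

The denominator of $\tilde F$ vanishes only when four of the $\tau(x)$ coincide. Along a given line, this requires three ratios of the $\Gamma_{x,1}$ to lie on a fixed smooth curve in $\mathbb R^3$, which has probability zero. So $\tilde F$ is almost surely locally Lipschitz along the line. At a given $\theta$ there are almost surely no ties, so it is differentiable there.

**The gradient.** By (2), the logarithm of the probability of any nonempty set has gradient norm at most $L$. Also $\|\nabla\tau_j\|\le L\tau_j$ and $P_j\tau_j\le P_j\tau_{j+1}\le Y_0+\dots+Y_j$. It follows that

$$\|\nabla\lambda_j\|\le12L\,\frac{Y_0+\dots+Y_{k+2}}{Y_k+Y_{k+1}+Y_{k+2}}.$$

The right side is independent of the ordering. Its second moment is at most $Ck^2L^2$, because the reciprocal of a sum of three standard exponentials is square integrable.

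Lemma 3 of Kool et al. (2020) states that the weight of $s\in S^j$ in $e_j$ is $p_\theta(s)+P_j\,P(b_j=s|S^j)$. Thus

$$e_j-F=P_j\,\mathbb E[f(b_j)|S^j]-\sum_{x\notin S^j}p_\theta(x)f(x).$$

Given $S^j$, an ordering has probability proportional to $\prod_{i<j}P_i^{-1}$. The logarithm of this conditional probability has gradient norm at most $2(j-1)L$. So $|e_j-F|\le2P_j$ and $\|\nabla(e_j-F)\|\le2jLP_j$. Substituting these bounds and $P_j\le P_k$ into

$$\nabla\tilde F-\nabla F=\sum_{j=k}^{k+2}\big(\lambda_j\nabla(e_j-F)+(e_j-F)\nabla\lambda_j\big)$$

gives the stated second moment bound. Applying it to indicator functions gives $(1,2,0)$-regularity. The difference quotients of $\tilde F$ are then bounded in mean square, hence uniformly integrable, so $\mathbb E\nabla\tilde F=\nabla F$. ∎
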